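# Multi-state perceptrons: optimal convergence from right-or-wrong feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem for $Q$-state perceptrons is extended to a teacher who never discloses a color and only says whether each answer is right. For patterns in the unit ball separated with gap $\gamma$, a randomized rule is given which makes $O(1/\gamma^2)$ errors in expectation, for every $Q$. This is a factor $Q$ below the bounds available so far, and it is optimal even under full supervision. The same order is reached when the order of the colors is unknown. For ordered zones of comparable widths it is reached in polynomial time. Deterministic rules are shown to need $\Omega(Q/\gamma^2)$ errors.

## 1 Introduction

A multi-state perceptron is specified by a weight vector $\boldsymbol\omega\in\mathbb R^N$ and thresholds $U_1<\dots<U_{Q-1}$. It gives a pattern $\boldsymbol\xi$ the color $v\in\{1,\dots,Q\}$ for which

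$$U_{v-1}\le\boldsymbol\omega\cdot\boldsymbol\xi<U_v,\qquad U_0\equiv-\infty,\quad U_Q\equiv+\infty. \tag{1.1}$$

The rule of [Elizalde and Gómez 92] looks for two patterns of consecutive colors which $\boldsymbol\omega$ puts in the wrong order, and adds a multiple of their difference to $\boldsymbol\omega$. Their theorem states that, on a separable problem, this happens finitely often. If the patterns lie in the unit ball and consecutive colors can be separated by a gap $\gamma$, their proof bounds the number of additions from $\boldsymbol\omega=0$ by $4/\gamma^2$.

This rule must be told the colors of the patterns, and so must the on-line algorithm of [Crammer and Singer 01]. Later rules manage with an interval containing the color [Manwani 18], or with the direction of the error [DFORD 25]. We consider a weaker teacher, who only says *right* or *wrong*. This is known as bandit feedback. For $Q=2$ it reveals the color. For larger $Q$ an error does not even give the sign of the required correction.

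Bandit feedback has been studied for general classifiers. The error bound of the Banditron [Kakade et al 08] grows with the number of presentations. Finite bounds follow from general reductions, which disregard computing time and multiply the supervised bound by $O(Q\log Q)$ [Auer and Long 99, Daniely and Helbertal 13] or, with randomization, by $O(Q)$ [Filmus et al 24]. For our problem they can give no less than order $Q/\gamma^2$.

The closest work is [Beygelzimer et al 19]. There a factor $Q$ is proved necessary and sufficient when each color is separated from the rest by a hyperplane of its own. An inner color of (1.1) occupies a slab, so their efficient algorithm applies here through a kernel; the quadratic kernel gives $O(Q^2/\gamma^4)$. We know of no better bounds for multi-state perceptrons.

We shall show that the factor $Q$ disappears when the hyperplanes are parallel. Since $Q$ can be of order $1/\gamma$, the worst-case bound falls from $\gamma^{-3}$ to $\gamma^{-2}$. We first state the rule and prove its convergence theorem, and then construct the auxiliary binary classifier which it uses. Next we drop the assumption that the order of the colors is known. Finally we prove that the bound is optimal and that it requires randomization.

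## 2 Right-or-wrong convergence theorem

Let $\mathcal F_1,\dots,\mathcal F_Q$, with $Q\ge2$, be the sets of patterns of each color. They are non-empty, possibly infinite, subsets of the unit ball of $\mathbb R^N$. We assume that, for some unit vector $\boldsymbol\omega^*$ and some $\gamma>0$,

$$\boldsymbol\omega^*\cdot(\boldsymbol\xi'-\boldsymbol\xi)\ge\gamma\qquad\forall\,\boldsymbol\xi\in\mathcal F_v,\ \boldsymbol\xi'\in\mathcal F_{v+1},\quad v=1,\dots,Q-1. \tag{2.1}$$

For finite sets this is, after scaling, the hypothesis of [Elizalde and Gómez 92]. For infinite sets their proof also needs boundedness and a positive gap.

Call $\alpha_v$ and $\beta_v$ the infimum and supremum of $\boldsymbol\omega^*\cdot\boldsymbol\xi$ on $\mathcal F_v$. Then $\sum_v(\beta_v-\alpha_v)+(Q-1)\gamma\le2$, and hence

$$Q\le\frac4\gamma,\qquad\sum_v\Big(\beta_v-\alpha_v+\frac\gamma2\Big)\le2. \tag{2.2}$$

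Fix any thresholds $U_v^*\in[\beta_v+\gamma/2,\ \alpha_{v+1}-\gamma/2]$. Let $\rho$ be the ratio of the largest to the smallest of the widths $U_v^*-U_{v-1}^*$, $1<v<Q$, with $\rho\equiv1$ if $Q=2$. Equally spaced thresholds have $\rho=1$.

Patterns are presented one at a time. Each may be chosen with full knowledge of the past, including the state of the rule, but not of its future random draws. The rule answers with a color and is told whether the answer is right. It has three ingredients.

*The perceptron.* The first pattern for which the answer $v$ is right is stored as the *anchor* $\mathbf a_v$, and $v$ is then called anchored. The rule keeps a vector $\boldsymbol\omega$ and offsets $\mathbf b=(b_1,\dots,b_Q)$. Its *proposal* for $\boldsymbol\xi$ is the least anchored $v$ with

$$\boldsymbol\omega\cdot(\boldsymbol\xi-\mathbf a_v)<b_v, \tag{2.3}$$

or the largest anchored color if there is no such $v$.

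*The critic.* This is a deterministic procedure, with access to the anchors, which either *accepts* or *doubts* a statement $\boldsymbol\xi\in\mathcal F_v$ with $v$ anchored. It changes only when it is *corrected*, that is, truthfully told that its verdict was wrong. It has *bound* $B$ if no sequence of statements leads to more than $B$ corrections.

*The trial distribution.* Let $v$ be the proposal. For an anchored color $u$, let $k(u)$ be the distance between the positions of $u$ and $v$ in the increasing list of anchored colors. Put

$$P(u)\equiv\begin{cases}1/(4Q)&\text{if $u$ is not anchored},\\ 1/(8k(u)^2)&\text{if $u\ne v$ is anchored},\end{cases} \tag{2.4}$$

and give the remaining probability to $v$. Since $2\sum_{k\ge1}1/(8k^2)<1/2$, we have $P(v)\ge1/4$. While no color is anchored, $P$ is uniform.

Answering at random only in case of doubt is an idea of [Beygelzimer et al 19], where the trials are uniform. In (2.4) a color is tried with probability inversely proportional to the progress that a success would bring. This is akin to the weighting of [Abe and Long 99].

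**Theorem 1.** If (2.1) holds and the critic has bound $B$, the program

> **Start** set $\boldsymbol\omega=0$ and $\mathbf b=0$, with no color anchored.
>
> **Test** take the next pattern $\boldsymbol\xi$; if no color is anchored go to **Try**;
> compute the proposal $v$; if the critic doubts $\boldsymbol\xi\in\mathcal F_v$ go to **Try**;
> otherwise answer $v$, correct the critic if this is wrong, and go to **Test**.
>
> **Try** answer a color $u$ drawn from $P$; if it is wrong go to **Test**;
> if $u$ is not anchored, set $\mathbf a_u=\boldsymbol\xi$ and go to **Test**;
> if $u=v$, correct the critic and go to **Test**;
> otherwise go to **Add**.
>
> **Add** if $u>v$ put $s=1$ and $j=v$;
> if $u<v$ put $s=-1$ and let $j$ be the largest anchored color below $v$;
> replace $\boldsymbol\omega$ by $\boldsymbol\omega+s\,k(u)(\boldsymbol\xi-\mathbf a_j)$ and $b_j$ by $b_j-s\,k(u)$; go to **Test**.

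passes through Add at most $100/\gamma^2$ times, and the expected number of wrong answers in its whole infinite run is at most $4B+864/\gamma^2$. With the two critics of section 3 this expected number is, respectively,

(a) at most $4500/\gamma^2$;

(b) $O(\min\{\rho^2,Q\}/\gamma^2)$, at a cost of $O((N+Q)^2\log(4/\gamma))$ arithmetic operations per pattern.

Neither version needs to know $\gamma$, $\rho$ or the thresholds.

**Corollary.** With probability one, from some time on $\boldsymbol\omega$, $\mathbf b$ and the anchors stay fixed and every proposal is right. If each pattern is presented infinitely often, the final $\boldsymbol\omega$ and the thresholds $U_v=\max_{u\le v}(\boldsymbol\omega\cdot\mathbf a_u+b_u)$, $v<Q$, form a perceptron (1.1) which solves the problem.

**Proof.** We use a weighted form of the classical estimate [Novikoff 62]. Suppose that a vector $\boldsymbol\theta$ starts at zero and receives increments $k\mathbf z$, $k>0$, each of which satisfies

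$$\boldsymbol\theta\cdot\mathbf z\le0,\qquad\|\mathbf z\|^2\le5,\qquad\boldsymbol\theta^*\cdot\mathbf z\ge k\gamma/2 \tag{2.5}$$

for a fixed $\boldsymbol\theta^*$. If $S$ is the sum of the numbers $k^2$ so far, then $\|\boldsymbol\theta\|^2\le5S$ and $\boldsymbol\theta^*\cdot\boldsymbol\theta\ge\gamma S/2$. By the Cauchy–Schwarz inequality,

$$S\le20\,\|\boldsymbol\theta^*\|^2/\gamma^2. \tag{2.6}$$

Fix a run of the program. For each color which is anchored at some time define

$$r_v\equiv\beta_v+\frac\gamma2-\boldsymbol\omega^*\cdot\mathbf a_v,\qquad l_v\equiv\boldsymbol\omega^*\cdot\mathbf a_v-\alpha_v+\frac\gamma2, \tag{2.7}$$

and put $r_v=l_v=0$ for the others. Both numbers lie between $0$ and $\beta_v-\alpha_v+\gamma/2$, so (2.2) gives $\|\mathbf r\|,\|\mathbf l\|\le2$. Thus the thresholds, once measured from the anchors, have a norm which does not grow with $Q$.

Take $\boldsymbol\theta=(\boldsymbol\omega,\mathbf b)$ and $\boldsymbol\theta^*=(\boldsymbol\omega^*,\mathbf r)$. A pass through Add increases $\boldsymbol\theta$ by $k\mathbf z$, where $k=k(u)$, $\mathbf z=s(\boldsymbol\xi-\mathbf a_j,-\mathbf e_j)$, and $\mathbf e_j$ is the $j$-th basis vector. Clearly $\|\mathbf z\|^2\le5$. The pattern has color $u$, and there are two cases.

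If $u>v$, then $v$ is not the largest anchored color. So (2.3) holds and $\boldsymbol\theta\cdot\mathbf z<0$. Moreover $u-v\ge k$, whence

$$\boldsymbol\theta^*\cdot\mathbf z=\boldsymbol\omega^*\cdot\boldsymbol\xi-\beta_v-\gamma/2\ge(k-\tfrac12)\gamma.$$

If $u<v$, then (2.3) fails for $j$, so $\boldsymbol\theta\cdot\mathbf z\le0$. Moreover $j-u\ge k-1$, whence

$$\boldsymbol\theta^*\cdot\mathbf z=\beta_j+\gamma/2-\boldsymbol\omega^*\cdot\boldsymbol\xi\ge(k-\tfrac12)\gamma.$$

In both cases (2.5) holds. As $\|\boldsymbol\theta^*\|^2\le5$, every run satisfies

$$\sum_{\text{Add}}k(u)^2\le100/\gamma^2, \tag{2.8}$$

which proves the first assertion.

Now let $y_t$ be the color of the $t$-th pattern, $P_t$ the trial distribution for it, and $I_t$ the indicator that it is sent to Try. Define $X_t=1/P_t(y_t)$ if it is sent to Try and the answer is right, and $X_t=0$ otherwise. Conditionally on the past and on the pattern, $X_t$ has mean $I_t$. By monotone convergence,

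$$\mathbb E\sum_tI_t=\mathbb E\sum_tX_t. \tag{2.9}$$

A successful trial creates an anchor, corrects the critic, or leads to Add. The corresponding $X_t$ is at most $4Q$, $4$, or $8k(u)^2$. If $B'$ is the number of corrections made in Try, (2.2) and (2.8) give

$$\sum_tX_t\le4Q^2+4B'+\frac{800}{\gamma^2}\le4B'+\frac{864}{\gamma^2}. \tag{2.10}$$

Each wrong answer outside Try is a further correction, so there are at most $B-B'$ of them. Adding these to (2.9) proves the bound $4B+864/\gamma^2$. Statements (a) and (b) follow by inserting the bounds of Propositions 1 and 2 below.

By (2.9) and (2.10), with probability one there are finitely many trials and corrections. After the last of them nothing changes, and every proposal is given as the answer and is right. If each pattern recurs infinitely often, all colors must be anchored. The least $v<Q$ satisfying (2.3) is then the least $v<Q$ with $\boldsymbol\omega\cdot\boldsymbol\xi<U_v$, and the proposal is $Q$ if there is none. The $U_v$ increase strictly because every color is taken. This proves the corollary. ∎

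The error bound does not depend on the number of patterns, and it holds even if no pattern is ever repeated. In that case the rule never gets a second attempt at a pattern which it has missed.

## 3 Critics for the multi-state perceptron

Our first critic is a weighted majority [Littlestone and Warmuth 94] of binary perceptrons. A member which does not know the sign of its correction splits in two, as in [Auer and Long 99].

**Proposition 1.** There is a critic with bound $900/\gamma^2$ which uses neither $\gamma$ nor the order of the colors.

**Proof.** Associate with the statement $\boldsymbol\xi\in\mathcal F_v$ the vectors

$$\mathbf z^+\equiv(\boldsymbol\xi-\mathbf a_v,-\mathbf e_v,0),\qquad\mathbf z^-\equiv(\mathbf a_v-\boldsymbol\xi,0,-\mathbf e_v) \tag{3.1}$$

of $\mathbb R^{N+2Q}$. Let $\boldsymbol\theta^*=(\boldsymbol\omega^*,\mathbf r,\mathbf l)$, so that $\|\boldsymbol\theta^*\|^2\le9$. If the statement is true, both products $\boldsymbol\theta^*\cdot\mathbf z^\pm$ are at most $-\gamma/2$. If it is false, one of them is at least $\gamma/2$.

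The critic keeps a committee of weighted vectors $\boldsymbol\theta$, initially the zero vector with weight one. A member accepts when both products $\boldsymbol\theta\cdot\mathbf z^\pm$ are negative, and the critic follows the weighted majority. Upon a correction, the members which erred are replaced as follows.

1. A member which wrongly doubted has $\boldsymbol\theta\cdot\mathbf z\ge0$ for some $\mathbf z\in\{\mathbf z^+,\mathbf z^-\}$. Its successor is $\boldsymbol\theta-\mathbf z$.
2. A member which wrongly accepted has two successors, $\boldsymbol\theta+\mathbf z^+$ and $\boldsymbol\theta+\mathbf z^-$.

Every successor receives a quarter of the weight of its parent. At least half of the weight erred, so after $n$ corrections the total weight is at most $(3/4)^n$.

In both cases some successor arises from an increment satisfying (2.5) with $k=1$. Follow such successors from the initial member. By (2.6) this line of descent has at most $180/\gamma^2$ replacements. Hence $(3/4)^n\ge4^{-180/\gamma^2}$, and $n\le900/\gamma^2$. ∎

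This committee may grow exponentially in $1/\gamma^2$. Our second critic avoids the splitting by learning the squared distance to the center of a zone, which is the same on both sides. It uses a log-determinant update of the kind employed for metric learning in [Davis et al 07]; see also [Warmuth 07] for the on-line learning of quadratic forms.

**Proposition 2.** There is a critic with bound $O(\min\{\rho^2,Q\}/\gamma^2)$ which uses neither $\gamma$ nor $\rho$, and takes $O((N+Q)^2\log(4/\gamma))$ operations per statement.

**Proof.** For $v=1$ only $\mathbf z^+$ matters in (3.1), and for $v=Q$ only $\mathbf z^-$. These two colors are therefore handled by an ordinary perceptron, with at most $180/\gamma^2$ corrections.

For an inner color let $c_v$ and $w_v$ be the center and half-width of $[U^*_{v-1},U^*_v]$. Then $w_v\ge\gamma/2$ and $\sum_vw_v\le1$. Put $s=-1$ if $\boldsymbol\xi\in\mathcal F_v$ and $s=1$ otherwise. We have $s(|\boldsymbol\omega^*\cdot\boldsymbol\xi-c_v|-w_v)\ge\gamma/2$, and so

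$$s\big[(\boldsymbol\omega^*\cdot\boldsymbol\xi-c_v)^2-w_v^2\big]\ge\gamma w_v/2. \tag{3.2}$$

Suppose first that we are given $W,\varepsilon\in(0,1]$ such that

$$W\ge\max_vw_v,\qquad\varepsilon\le\frac{\gamma\min_vw_v}{2W^2}. \tag{3.3}$$

The critic keeps a symmetric matrix $G$ of size $N+Q$, initially the identity, and numbers $\tau_v\in[0,1]$, initially zero. With $\mathbf z\equiv(\boldsymbol\xi-\mathbf a_v,-\mathbf e_v)/\sqrt5$, it accepts when

$$q\equiv\mathbf z\cdot G^{-1}\mathbf z\ \le\ q_0\equiv\|\mathbf z\|^2+\tau_v. \tag{3.4}$$

A correction reveals $s$. With $\eta\equiv\varepsilon/9$, the critic then replaces $G$ by $G-s\eta\,\mathbf z\mathbf z^{T}$, and $\tau_v$ by the point of $[0,1]$ nearest to $\tau_v-s\eta$.

At a correction $sq\le sq_0$ and $0\le q_0\le2$. Therefore $1-s\eta q\ge1-s\eta q_0\ge7/9$. It follows that $G$ stays positive definite, whether or not (3.3) holds. Its inverse is updated in $O((N+Q)^2)$ operations by the Sherman–Morrison formula.

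Let $\mathbf g$ have components $c_v-\boldsymbol\omega^*\cdot\mathbf a_v$ for the inner colors which are ever anchored, and zero elsewhere. Note that $|g_v|\le w_v$. Define

$$\boldsymbol\phi\equiv\frac{\sqrt5}{W}(\boldsymbol\omega^*,\mathbf g),\qquad\tau_v^*\equiv\frac{w_v^2}{W^2}\in[0,1].$$

Then $\|\boldsymbol\phi\|^2\le10/W^2$ and $\sum_v(\tau_v^*)^2\le1/W^2$. By (3.2) and (3.3),

$$s\big[(\boldsymbol\phi\cdot\mathbf z)^2-\tau_v^*\big]\ge\varepsilon. \tag{3.5}$$

Consider the function

$$\Phi\equiv\boldsymbol\phi\cdot G\boldsymbol\phi+\operatorname{tr}(G-I)-\ln\det G+\tfrac12\sum_v(\tau_v-\tau_v^*)^2. \tag{3.6}$$

It is non-negative, because $x-1\ge\ln x$ for each eigenvalue $x$ of $G$. Initially it is at most $11/W^2$.

A correction multiplies $\det G$ by $1-s\eta q$. Since $-\ln(1-x)\le x+x^2$ for $|x|\le1/2$,

$$-\ln(1-s\eta q)\le-\ln(1-s\eta q_0)\le s\eta q_0+4\eta^2.$$

The first three terms of (3.6) thus change by at most $-s\eta[(\boldsymbol\phi\cdot\mathbf z)^2-\tau_v]+4\eta^2$. The last one changes by at most $-s\eta(\tau_v-\tau_v^*)+\eta^2/2$. By (3.5), $\Phi$ falls by at least $\eta\varepsilon-9\eta^2/2=\varepsilon^2/18$. The number of corrections is consequently at most

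$$200/(W\varepsilon)^2. \tag{3.7}$$

To remove the parameters we work in stages $m=0,1,\dots$. Stage $m$ starts $m+1$ fresh copies of this critic, with $W=2^{-i}$ and $\varepsilon=2^{i-m}$ for $i=0,\dots,m$, each of weight one. It follows their weighted majority. At a correction, the copies which erred are corrected and their weights are halved. The stage ends after $500\cdot4^m$ corrections.

If one copy satisfies (3.3), then by (3.7) the number $n$ of corrections in the stage obeys $(m+1)(3/4)^n\ge2^{-200\cdot4^m}$. This gives $n<500\cdot4^m$, so the stage never ends. Take for $W$ the smallest power of two allowed by (3.3), and then for $\varepsilon$ the largest. Both are at most one, and $W\varepsilon\ge\gamma/(8\rho)$. Hence no stage with $2^m>8\rho/\gamma$ is reached, and there are $O(\rho^2/\gamma^2)$ corrections in all. As $\rho\le2/\gamma$, only $O(\log(4/\gamma))$ copies run at any time.

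The same argument applies to any subset of the inner colors, with the ratio $\rho$ of that subset. Giving each color a critic of its own therefore yields the bound $O(Q/\gamma^2)$, and only one of these critics is consulted per statement. A weighted majority of the two arrangements achieves the smaller of the two bounds, up to a constant factor. ∎

If the ratios between the widths are known beforehand, the inner colors can be split into at most $1+\log_2\rho$ groups of ratio at most two. One critic per group then gives $O((1+\log\rho)/\gamma^2)$ in polynomial time. This is $O(\gamma^{-2}\log(4/\gamma))$ however uneven the zones are.

## 4 Multi-state perceptron with colors in unknown order

So far the rule has known the order in which the colors appear along $\boldsymbol\omega^*$. Units whose outputs are permuted have been considered in [Ngom et al 00]. The next result shows that knowing the order is worth at most a constant factor in the error bound.

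**Theorem 2.** Suppose that (2.1) holds after some unknown renumbering of the colors. There is a randomized rule which, from right-or-wrong feedback, gives $O(1/\gamma^2)$ wrong answers in expectation.

**Proof.** We combine all the orderings by exponential weights [Vovk 90]. Keep one copy of $(\boldsymbol\omega,\mathbf b)$ for each of the $Q!$ orderings $\pi$. The copies share the anchors and the critic of Proposition 1. Each has its own proposal and its own distances $k_\pi(u)$, computed in its ordering.

Call a *lesson* a successful trial whose color $y$ was already anchored. At a lesson, every copy with $k_\pi(y)\ge1$ performs Add. Let $S_\pi$ be the sum of $k_\pi(y)^2$ over the lessons so far. The proof of (2.8) does not depend on how the patterns sent to Add are selected. Thus $S_{\pi^*}\le100/\gamma^2$ for the true ordering $\pi^*$.

The proposal $v$ used in Test and Try is now the one with the greatest total weight, where copy $\pi$ weighs $2^{-S_\pi}$. At a lesson with $y\ne v$ the copies proposing $y$ carry at most half of the weight, so the total is multiplied by at most $3/4$. There are therefore $O(\log Q!+1/\gamma^2)$ such lessons. A lesson with $y=v$ corrects the critic. By (2.2) and Proposition 1, the number of lessons is $O(1/\gamma^2)$.

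It remains to choose the trial distribution. Put $\lambda\equiv(\ln Q)/Q$ and, for anchored $u$, define $d(u)\ge0$ by

$$e^{-\lambda d(u)}\equiv\frac{\sum_\pi e^{-\lambda S_\pi}\,e^{-\lambda k_\pi(u)^2}}{\sum_\pi e^{-\lambda S_\pi}}. \tag{4.1}$$

The product of these ratios over the lessons telescopes, and so

$$\sum_{\text{lessons}}d(y)\le\frac{\ln Q!}{\lambda}+S_{\pi^*}\le Q^2+\frac{100}{\gamma^2}. \tag{4.2}$$

We claim that, for every pattern,

$$\sum_{u\text{ anchored}}\frac1{1+d(u)}\le42. \tag{4.3}$$

Sort the values as $d_1\le d_2\le\cdots$. For any $\pi$, the $i$-th smallest of the distances $k_\pi$ in any set of anchored colors is at least $\lfloor i/2\rfloor$. Averaging (4.1) over the first $j$ colors gives

$$e^{-\lambda d_j}\le\frac1j\sum_{i=1}^je^{-\lambda\lfloor i/2\rfloor^2}. \tag{4.4}$$

At least half of the terms have $\lfloor i/2\rfloor\ge(j-1)/4$. With $x=\lambda(j-1)^2/16$, the right side is thus at most $(1+e^{-x})/2$. Hence $\lambda d_j\ge(1-e^{-x})/2\ge\min\{x,1\}/4$, and

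$$\frac1{1+d_j}\le\frac1{1+(j-1)^2/64}+4\lambda.$$

We use this estimate for $j<4Q^{3/4}$. For the remaining $j$, note that the sum in (4.4) is at most $1+\sqrt{\pi/\lambda}\le4\sqrt Q$. This gives $e^{-\lambda d_j}\le Q^{-1/4}$, that is, $d_j\ge Q/4$. Altogether the left side of (4.3) is at most

$$(1+4\pi)+16\,Q^{-1/4}\ln Q+4<42,$$

as claimed.

We may therefore replace the second line of (2.4) by $P(u)=1/[84(1+d(u))]$, and still have $P(v)\ge1/4$. Identity (2.9) is unchanged, while (2.10) becomes

$$\sum_tX_t\le4Q^2+4B+84\sum_{\text{lessons}}\big(1+d(y)\big)=O(1/\gamma^2)$$

by (2.2), (4.2) and the count of lessons. At most $B\le900/\gamma^2$ wrong answers occur outside Try. ∎

## 5 Optimality of the learning rule

The first part of the following theorem is the familiar lower bound for the binary perceptron. The second shows that the factor $Q$ cannot be removed without random trials.

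**Theorem 3.** Let $0<\gamma\le1$, $2\le Q\le1+1/\gamma$ and $m=\lfloor1/\gamma^2\rfloor$. Consider the problems which satisfy (2.1) with $\rho=1$.

1. If $N>m$, every rule makes at least $m/2$ errors in expectation on one of them, even if it is told the color after each answer.
2. If $N>(Q-1)m$, every deterministic rule with right-or-wrong feedback makes at least $(Q-1)m$ errors on one of them.

**Proof.** Let $\mathbf e_0,\dots,\mathbf e_n$ be orthonormal vectors. Given $c\in\{1,\dots,Q-1\}$ and $J\subset\{1,\dots,n\}$ with $|J|\le m$, put

$$\boldsymbol\omega^*=\sqrt{1-\gamma^2|J|}\;\mathbf e_0+\gamma\sum_{t\in J}\mathbf e_t. \tag{5.1}$$

For $1\le t\le n$, give $\mathbf e_t$ the color $c+1$ if $t\in J$ and the color $c$ otherwise. Add to each $\mathcal F_v$ the pattern $(v-c)\gamma\,\boldsymbol\omega^*$, which lies in the unit ball. Every pattern of color $v$ then has $\boldsymbol\omega^*\cdot\boldsymbol\xi=(v-c)\gamma$, so (2.1) holds with $\rho=1$. We present $\mathbf e_1,\dots,\mathbf e_n$ in this order.

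For the first part take $n=m$, $c=1$ and $J$ uniformly at random. Each answer is wrong with probability at least $1/2$, so some $J$ gives at least $m/2$ expected errors.

For the second take $n=(Q-1)m$. Let $u_1,\dots,u_n$ be the answers of the rule when it is always told that it is wrong. Some $c\le Q-1$ occurs at most $m$ times among them. Take this $c$ and $J=\{t:u_t=c\}$. If $u_t=c$ the true color is $c+1$, and if $u_t\ne c$ it is $c$. All the replies were thus truthful, and the rule errs $n$ times. ∎

## 6 Conclusions

A multi-state perceptron can be trained without ever being told the color of a pattern it has missed. Under the separability hypothesis of [Elizalde and Gómez 92], and with corrections which are still differences of two patterns, right-or-wrong replies lead to convergence after $O(1/\gamma^2)$ expected errors. In high dimension this order is optimal, and it is the same as under full supervision. It can be kept when the order of the colors is unknown, whereas deterministic rules lose a factor $Q$.

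The question of computing time is only partly settled. We reach the optimal order in polynomial time when the colors are ordered and their zones have comparable widths. We come within a logarithm of it when the ratios of the widths are known. For unknown and very uneven widths our polynomial rule guarantees only $O(Q/\gamma^2)$, and the rules of Theorems 1(a) and 2 may take exponential time. We do not know whether a polynomial rule can attain $O(1/\gamma^2)$ in general.
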